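# An Elementary Proof of an Exponential Tail Bound for $k$-Folds Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the bound of Abou-Moustafa and Szepesvári [2017] on the deviation of the $k$-fold cross-validation (KFCV) estimate from the risk of an $L_q$-stable learning rule. As printed, the bound is false: it omits the sampling error of the test folds and fails for a constant rule. We prove it, with all of its constants, after adding the term $\sqrt{\log(4/\delta)/(2n)}$, and show that no smaller multiple of this term suffices. We also prove the printed inequality, with nothing added, whenever its free parameter is at most $\sqrt n$ or one of its stability parameters is at least $1/n$. For order-dependent rules, stability must be measured at every position of the sample. The proof replaces the entropy method and the theory of sub-gamma variables by the factorization of $x^{p-1}-y^{p-1}$ and Hölder's inequality.

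## 1 Introduction

$k$-Folds cross-validation (KFCV) estimates the risk of a learning rule by holding out each of $k$ parts of the sample in turn [Stone, 1974, Geisser, 1975]. The $k$ holdout errors are dependent, since every fold is used for both testing and training. Our subject is how to prove, as simply as possible, that their average concentrates around the risk when the rule is stable.

The available results depend on the notion of stability. Under uniform stability, McDiarmid's inequality gives exponential bounds for the deleted (leave-one-out) estimate [Bousquet and Elisseeff, 2002] and for KFCV [Aghbalou et al., 2023]. Mean-square notions give variance bounds [Kale et al., 2011, Zou et al., 2026] and central limit theorems [Bayle et al., 2020]. Between these lies the $L_q$-stability of Celisse and Guedj [2016]. They treat the deleted estimate using the moment inequality of Boucheron et al. [2005], which rests on a generalized tensorization inequality and an induction on the order of the moment. Lei [2025, Theorem 2.16] treats the deleted estimate through a sub-Weibull extension of McDiarmid's inequality, and notes that the result extends to $k$ folds.

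Abou-Moustafa and Szepesvári [2017, Theorem 4], henceforth [AS17], state an exponential bound for KFCV under $L_q$-stability. Their argument follows Boucheron et al. [2003]. It combines a modified logarithmic Sobolev inequality, a decoupling inequality, the integration of a differential inequality, a moment characterization of sub-gamma variables, and a Cramér-Chernoff optimization.

That theorem cannot be proved exactly as printed, because it is false (Proposition 1). Its right-hand side can be made arbitrarily small for a rule that ignores the data, although the KFCV estimate of such a rule is a noisy sample mean. The need for a sampling term is not a new observation. The bound of Celisse and Guedj [2016] has one, and in later work on the deleted estimate Abou-Moustafa and Szepesvári [2019] build one into their assumption. We prove the KFCV theorem with the best possible constant in this term, and give conditions under which the term can be dropped (Theorem 2).

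Two steps make the proof short. First, we study one holdout error at a time, conditionally on its test fold. Each remaining fold is then only training data, and the dependence between holdout errors never has to be examined. The closest precedent is the conditional Efron-Stein argument that Bayle et al. [2020] use for second moments. Second, for a given confidence level we need just one even moment, and for even moments the required Efron-Stein inequality has a one-display algebraic proof. The inequality itself is known, as it follows from the martingale inequality of Rio [2009]. Our direct proof borrows the device of writing a moment as a covariance from Stein's method [Chatterjee, 2007, 2008]. We use none of these results. The only concentration theorem we quote is Hoeffding's inequality for an i.i.d. average, and it serves only for the sampling term.

## 2 Setup and Notations

Let $\mathcal X$ be an instance space, $\mathcal H$ a hypothesis space, and $\ell:\mathcal H\times\mathcal X\to[0,1]$ a loss. The sample $\mathcal S_n=(X_1,\dots,X_n)$ is i.i.d. with law $\mathscr P$. A learning rule is a deterministic map $\mathtt A:\bigcup_{N\ge0}\mathcal X^N\to\mathcal H$. Its value on the empty sample matters only when $k=2$. All functions are taken to be measurable.

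The risk of $h\in\mathcal H$ is $R(h)=\mathbb E\,\ell(h,X)$, where $X\sim\mathscr P$. We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ and $x\vee y=\max(x,y)$. By Jensen's inequality, conditional expectations do not increase $\|\cdot\|_p$ for $p\ge1$. For a confidence parameter $\delta\in(0,1)$ we set
$$L=\log(4/\delta),\qquad\text{so that}\quad L>\log4>1.38 .$$

### 2.1 Risk Estimators

Let $\widehat R(h,\mathcal F)$ be the average loss of $h$ over a finite sequence $\mathcal F$. Suppose that $n=km$ with $k\ge2$, and cut $\mathcal S_n$ into consecutive folds $\mathcal F_1,\dots,\mathcal F_k$ of length $m$. A superscript with a minus sign indicates what is removed from the sample. The KFCV estimate and its error are
$$\widehat R_{\rm CV}=\frac1k\sum_{j=1}^k\widehat R\big(\mathtt A(\mathcal S_n^{-\mathcal F_j}),\mathcal F_j\big),\qquad \Delta=\widehat R_{\rm CV}-R(\mathtt A(\mathcal S_n)).$$

## 3 Stability of Learning Rules

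**Definition 1** ($L_p$-stability coefficient). *Let $N=rm$, cut $\mathcal S_N$ into consecutive blocks $\mathcal F_1,\dots,\mathcal F_r$ of length $m$, and let $\mathcal F'\sim\mathscr P^m$ be independent of $\mathcal S_N$. For $p\ge1$, define $\beta_p(N,m)\ge0$ by*
$$\beta_p^2(N,m)=\frac1r\sum_{i=1}^r\Big\|\widehat R\big(\mathtt A(\mathcal S_N),\mathcal F'\big)-\widehat R\big(\mathtt A(\mathcal S_N^{-\mathcal F_i}),\mathcal F'\big)\Big\|_p^2 .$$

The coefficient is nondecreasing in $p$. In [AS17] only the first block is removed, on the stated premise that the choice of block makes no difference. Whenever that premise holds, and in particular for every permutation-invariant rule, Definition 1 gives exactly their coefficient.

For order-dependent rules the premise can fail, and the first block alone does not control $\Delta$ (Proposition 1(iii)). Averaging over positions, as Abou-Moustafa and Szepesvári [2019] do for $m=1$, lets us cover all deterministic rules.

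## 4 Main Tool

Our tool is a removal-type Efron-Stein inequality for even moments. One variable, $Y_0$, is never removed. In the application it will be the test fold.

**Theorem 1.** *Let $Z$ be a bounded function of independent random variables $Y_0,\dots,Y_N$. For $1\le i\le N$, let $Z_{-i}$ be a bounded function of $(Y_j)_{j\ne i}$. Then for every even integer $p\ge2$,*
$$\big\|Z-\mathbb E[Z\mid Y_0]\big\|_p^2\le4(p-1)\sum_{i=1}^N\|Z-Z_{-i}\|_p^2 .$$

This and all later statements are proved in the Appendix.

We also use the inequality of Hoeffding [1963]: if $G$ is the average of $n$ independent $[0,1]$-valued random variables, then $\mathbb P(|G-\mathbb EG|>t)\le2e^{-2nt^2}$ for all $t>0$.

## 5 An Exponential Tail Bound for KFCV

Define the mean loss at a test point, and its sample average, by
$$g(x)=\mathbb E\,\ell(\mathtt A(\mathcal S_{n-m}),x),\qquad G=\frac1n\sum_{i=1}^ng(X_i).$$
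The function $g$ is deterministic and takes values in $[0,1]$. We have $\Delta=\mathrm I+\mathrm{II}+\mathrm{III}+\mathrm{IV}$, where
$$\begin{aligned}
\mathrm I&=\widehat R_{\rm CV}-G, &\qquad \mathrm{II}&=\mathbb ER(\mathtt A(\mathcal S_n))-R(\mathtt A(\mathcal S_n)),\\
\mathrm{III}&=\mathbb EG-\mathbb ER(\mathtt A(\mathcal S_n)), & \mathrm{IV}&=G-\mathbb EG .
\end{aligned}$$
Term IV is the sampling error, to which Hoeffding's inequality applies. Stability controls the other three.

### 5.1 Upper Bounds for Terms I, II, and III

Write $s_1(p)=k\beta_p^2(n-m,m)$ and $s_2(p)=n\beta_p^2(n,1)$.

**Lemma 1.** *For every even integer $p\ge2$,*
$$\|\mathrm I\|_p\le2\sqrt{(p-1)s_1(p)},\qquad\|\mathrm{II}\|_p\le2\sqrt{(p-1)s_2(p)},\qquad|\mathrm{III}|\le\beta_2(n,m).$$

The growth of these bounds with $p$ is governed by the two assumptions of [AS17].

**Assumption 1.** *There are $u_1,w_1\ge0$ with $k\beta_{4q}^2(n-m,m)\le\sqrt{qu_1}\vee qw_1$ for all integers $q\ge1$.*

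**Assumption 2.** *There are $u_2,w_2\ge0$ with $n\beta_{4q}^2(n,1)\le\sqrt{qu_2}\vee qw_2$ for all integers $q\ge1$.*

Put $M_i=\sqrt{2Lu_i}\vee Lw_i$. The next lemma selects the moment to be used in Markov's inequality.

**Lemma 2.** *Under Assumptions 1 and 2, for each $\delta\in(0,1)$ there is an even $p\ge2$ such that*
$$(2/\delta)^{2/p}\,(p-1)\,s_i(p)\le eLM_i\qquad\text{for }i=1,2 .$$

### 5.2 Main Result

Theorem 4 of [AS17] asserts that, for every $a>0$, we have $|\Delta|\le B(a)$ with probability at least $1-\delta$, where
$$B(a)=2\Big(aw_1+aw_2+\frac2a\Big)L+\beta_2(n,m)+(\pi_1+\pi_2)\sqrt L,$$
$$\pi_i=2\sqrt{s_i(2)+2.2a^2u_i+1.07a^2w_i^2}.$$
The corrected statement is as follows.

**Theorem 2.** *Let $n=km$ with $k\ge2$, let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$|\Delta|\le\beta_2(n,m)+2\sqrt{eLM_1}+2\sqrt{eLM_2}+\sqrt{\frac L{2n}} .\tag{1}$$
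*On the same event:*

*(a) $|\Delta|\le B(a)+\sqrt{L/(2n)}$ for every $a>0$;*

*(b) $|\Delta|\le B(a)$ for every $0<a\le\sqrt n$;*

*(c) $|\Delta|\le B(a)$ for every $a>0$, provided that $\max\{\sqrt{u_1},w_1,\sqrt{u_2},w_2\}\ge1/n$.*

Increasing $w_1$ preserves Assumption 1. Part (c) therefore gives a second way to correct the printed inequality: replace $w_1$ by $w_1\vee(1/n)$ and add nothing.

### 5.3 Necessity of the Corrections

**Proposition 1.**

*(i) There is a learning problem with a constant rule that satisfies Assumptions 1 and 2 with $u_i=w_i=0$, and for which $\mathbb P(|\Delta|\le B(a))=0$ whenever $n$ is odd and $a>8nL$.*

*(ii) Theorem 2(a) becomes false if $\sqrt{L/(2n)}$ is multiplied by any constant $c\in(0,1)$. The thresholds $\sqrt n$ in (b) and $1/n$ in (c) are optimal up to constant factors.*

*(iii) If only the first block is used in Definition 1, then for order-dependent rules Theorem 2(a) is false, even with $\sqrt{L/(2n)}$ replaced by any other term that tends to zero as $n\to\infty$.*

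The error behind (i) is in the proof of Lemma 2 of [AS17]. There, the norm of a difference between errors measured on two *different* test folds is identified with a stability coefficient, whose definition uses a common test fold.

## 6 Concluding Remarks and Outlook

The stability part of the bound needs only conditional expectations and the inequalities of Hölder, Minkowski, Jensen and Markov. In particular, there is no need to control the tail of the random Efron-Stein sum $\sum_i(Z-Z_{-i})^2$. The assumptions already bound the norms of its summands, and Theorem 1 works with those norms directly.

The proof also needs less than was assumed. For a given $\delta$, it uses Assumptions 1 and 2 only at $q=\lceil L/4\rceil$, and the range $[0,1]$ of the loss affects the constants only through Term IV.

Proposition 1 concerns the sampling term, and we do not claim that the stability terms are optimal. Our bound on Term I ignores cancellation between folds. Under uniform stability, exploiting such cancellation leads to sharper bounds [Nguyen-Cung and Nguyen, 2026]. It would be interesting to obtain this gain under $L_q$-stability by an equally short argument.

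## Appendix

### Proof of Theorem 1

Let $\mathbb E_{-i}$ denote conditional expectation given $(Y_j)_{j\ne i}$. For $1\le i\le N$, set
$$W=Z-\mathbb E[Z\mid Y_0],\qquad W_i=\mathbb E_{-i}W,\qquad D_i=\mathbb E[W-W_i\mid Y_0,\dots,Y_i].$$
By independence, $D_i=\mathbb E[W\mid Y_0,\dots,Y_i]-\mathbb E[W\mid Y_0,\dots,Y_{i-1}]$. Hence $\sum_iD_i=W$ and $\mathbb E_{-i}D_i=0$. Since $W_i$ does not depend on $Y_i$, the latter gives $\mathbb E[D_iW_i^{p-1}]=0$. As $p$ is even,
$$\begin{aligned}
\|W\|_p^p&=\sum_{i=1}^N\mathbb E\big[D_i\,(W^{p-1}-W_i^{p-1})\big]\\
&=\sum_{i=1}^N\sum_{t=0}^{p-2}\mathbb E\big[D_i\,(W-W_i)\,W^tW_i^{p-2-t}\big]\\
&\le(p-1)\,\|W\|_p^{p-2}\sum_{i=1}^N\|W-W_i\|_p^2 .
\end{aligned}$$
The last step is Hölder's inequality for a product of $p$ factors, together with $\|D_i\|_p\le\|W-W_i\|_p$ and $\|W_i\|_p\le\|W\|_p$.

If $\|W\|_p=0$ there is nothing to prove. Otherwise divide by $\|W\|_p^{p-2}$, and note that
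$$W-W_i=(Z-Z_{-i})-\mathbb E_{-i}(Z-Z_{-i})$$
has norm at most $2\|Z-Z_{-i}\|_p$. □

### Proof of Lemma 1

*Term I.* Fix $j$. Apply Theorem 1 with $Y_0=\mathcal F_j$, the other $k-1$ folds as the remaining variables, and
$$Z=\widehat R\big(\mathtt A(\mathcal S_n^{-\mathcal F_j}),\mathcal F_j\big),\qquad Z_{-i}=\widehat R\big(\mathtt A(\mathcal S_n^{-\{\mathcal F_i,\mathcal F_j\}}),\mathcal F_j\big)\quad(i\ne j).$$
The pair $(\mathcal S_n^{-\mathcal F_j},\mathcal F_j)$ has the law of $(\mathcal S_{n-m},\mathcal F')$, so
$$\sum_{i\ne j}\|Z-Z_{-i}\|_p^2=(k-1)\beta_p^2(n-m,m)\le s_1(p).$$
Moreover, $\mathbb E[Z\mid\mathcal F_j]$ is the average of $g$ over $\mathcal F_j$. Term I is therefore the average over $j$ of the variables $Z-\mathbb E[Z\mid\mathcal F_j]$. Each has norm at most $2\sqrt{(p-1)s_1(p)}$, and by the triangle inequality so does their average.

*Term II.* Apply Theorem 1 with $Y_0$ constant, $Y_i=X_i$, $Z=R(\mathtt A(\mathcal S_n))$ and $Z_{-i}=R(\mathtt A(\mathcal S_n^{-i}))$. For an independent $X'\sim\mathscr P$,
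$$Z-Z_{-i}=\mathbb E\big[\ell(\mathtt A(\mathcal S_n),X')-\ell(\mathtt A(\mathcal S_n^{-i}),X')\,\big|\,\mathcal S_n\big].$$
Hence $\sum_i\|Z-Z_{-i}\|_p^2\le s_2(p)$.

*Term III.* Each of the $k$ differences in the definition of $\beta_2(n,m)$ has mean $-\mathrm{III}$, so each has $2$-norm at least $|\mathrm{III}|$. □

### Proof of Lemma 2

If $L<2$, take $p=2$. Then $2/\delta=e^L/2<e^2/2<eL$, because $e/2<1.38<L$. Also $s_i(2)\le s_i(4)\le\sqrt{u_i}\vee w_i\le M_i$.

If $L\ge2$, take $q=\lceil L/4\rceil$ and $p=4q$. Then $x=L/(2q)$ lies in $[1,2]$, and
$$(2/\delta)^{2/p}\le e^x,\qquad p-1\le\frac{2L}x,\qquad s_i(p)\le\sqrt{\frac{Lu_i}{2x}}\vee\frac{Lw_i}{2x}\le\frac{M_i}{2\sqrt x}.$$
The product of these bounds is $e^xx^{-3/2}LM_i$. The function $e^xx^{-3/2}$ is log-convex, with values $e$ at $1$ and $e^2/\sqrt8<e$ at $2$. It is therefore at most $e$ on $[1,2]$. □

### Proof of Theorem 2

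Take $p$ from Lemma 2. By Markov's inequality and Lemmas 1 and 2, with probability at least $1-\delta/2$,
$$|\mathrm I+\mathrm{II}|\le(2/\delta)^{1/p}\big(\|\mathrm I\|_p+\|\mathrm{II}\|_p\big)\le2\sqrt{eLM_1}+2\sqrt{eLM_2}.$$
By Hoeffding's inequality, $|\mathrm{IV}|\le\sqrt{L/(2n)}$ with probability at least $1-\delta/2$. A union bound and $|\mathrm{III}|\le\beta_2(n,m)$ give (1).

It remains to compare (1) with $B(a)$. Put $b_i=2L/a+2aM_i$. Since $\pi_i\sqrt L\ge2a\sqrt{2Lu_i}$, we have $B(a)\ge\beta_2(n,m)+b_1+b_2$. The arithmetic-geometric mean inequality gives $b_i\ge4\sqrt{LM_i}$, so $2\sqrt{eLM_i}\le\frac{\sqrt e}2b_i\le\frac56b_i$. Thus (1) implies
$$|\Delta|\le B(a)+\sqrt{\frac L{2n}}-\frac{b_1+b_2}6\qquad\text{for all }a>0,\tag{2}$$
which proves (a).

For (b) and (c), note that $L$ and $\sqrt{2L}$ both exceed $9/8$. In case (b) we have $b_1+b_2\ge4L/\sqrt n$. In case (c), $M_i\ge9/(8n)$ for some $i$, and $b_i\ge4\sqrt{LM_i}$. In both cases
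$$b_1+b_2\ge4\sqrt{\frac{9L}{8n}}=6\sqrt{\frac L{2n}},$$
so (2) gives $|\Delta|\le B(a)$. □

### Proof of Proposition 1

Throughout, $\mathscr P$ is uniform on $\mathcal X=\{0,1\}$.

(i) Let $\mathcal H$ have a single element $h$, and let $\ell(h,x)=x$. All stability coefficients vanish, so any $u_i,w_i\ge0$ are admissible, and $\Delta=\frac1n\sum_iX_i-\frac12$. For odd $n$ we always have $|\Delta|\ge1/(2n)$. With $u_i=w_i=0$ and $a>8nL$, however, $B(a)=4L/a<1/(2n)$.

(ii) Keep this example and let $n\to\infty$ through multiples of $k$. Then $2\sqrt n\,\Delta$ converges in law to a standard normal variable $\xi$. With $u_i=w_i=0$ and $a=n$,
$$\mathbb P\Big(|\Delta|>B(a)+c\sqrt{L/(2n)}\Big)\longrightarrow\mathbb P\big(|\xi|>c\sqrt{2L}\big).$$
As $L\to\infty$, the limit is $e^{-(c^2+o(1))L}$, which exceeds $\delta=4e^{-L}$ when $\delta$ is small enough.

For the thresholds, fix $\delta$ and take $a=\sqrt n/\varepsilon$ and $\sqrt{u_i}=w_i=\varepsilon^2/n$. Then $B(a)=C\varepsilon/\sqrt n$, with $C$ depending only on $\delta$. Hence $\mathbb P(|\Delta|\le B(a))\to\mathbb P(|\xi|\le2C\varepsilon)$, which is less than $1-\delta$ for a small enough constant $\varepsilon>0$.

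(iii) Let $\mathcal H=\{0,1\}$, $\ell(h,x)=h$ and $k=3$, and let $\mathtt A$ return the last example of its input. The first-block versions of $\beta_p(n,m)$, $\beta_p(n-m,m)$ and $\beta_p(n,1)$ all vanish. We may therefore take $u_i=w_i=0$ and $a=n$, which gives $B(a)=4L/n\to0$. Yet $\Delta=(X_{n-m}-X_n)/3$, so $|\Delta|=1/3$ with probability $1/2$ for every $m$. The bound fails for any $\delta<1/2$ and all large $n$. □
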